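# On the Spurious Local Minima of Persistent-Homology-Based Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for topological losses say that an optimizer settles down. They do not say that it settles on the prescribed topology. We determine when the landscape of the regularized topology-aware loss of Zhang, Yao, Wang and Chen rules out such a strengthening. Suppose the target asks for $B_0+1$ components, $B_1$ loops and $B_2$ voids, and predictions may have arbitrary resolution. In dimension three, the topological part of the loss has a spurious local minimum if and only if $B_0B_1B_2>0$. In dimension two it has none. The minima we construct carry up to $2B_1\min(B_0,B_2)$ extra loops, and they exist for all positive loss weights and every coefficient field. They lie behind a barrier that is independent of the resolution and the model, and they can agree with any ground truth outside a set of arbitrarily small volume.

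## 1 Introduction

Topological losses compare the persistence diagram of a prediction with a target diagram. In segmentation, the target usually records the Betti numbers of the object [7, 11]. Zhang, Yao, Wang and Chen [15] split the task between two terms. A matching term restores the true structures, and a total persistence regularizer shrinks all the others. Their main theorem concerns the number of gradient steps before a stopping test is met.

Other guarantees are of a similar kind. Carrière et al. [3] prove convergence of stochastic subgradient descent to critical points. Leygonie et al. [13] give a rate for reaching approximately stationary points; see also the recent survey [4]. These results leave open whether the regularizer finishes its job. When a spurious loop survives, one may suspect a coarse grid, a weak model or badly chosen weights.

We show that a spurious loop can survive for none of these reasons. The cup product can tie its birth to the birth of a true void, and its death to the death of a true component. The regularizer then cannot shorten the loop without shortening true structures, and the two terms of the loss reach an equilibrium. We also prove the converse. If the target lacks any one of the three kinds of structure, or the domain is two-dimensional, there are no spurious local minima.

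The closest earlier results concern topological simplification. Short bars can always be removed on surfaces [2, 10]. Attali et al. [1] show that in dimension three simplification can be impossible and is NP-hard to decide, which has motivated the use of persistence optimization in its place [12]. Those obstructions concern removing noise completely within a tolerance. They do not by themselves give a local minimum, since a loss improves as soon as a bar shrinks slightly at either end.

Our main tool comes from persistent cohomology rings. Contessoto, Mémoli, Stefanou and Zhou [8] extract stable invariants from the images of restriction maps, and use them to distinguish a torus from a wedge of spheres. We apply a variant of their image ring to a function and its negative at once. To our knowledge, the resulting local minima and their classification are new.

## 2 Background: Persistent Homology

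We recall what is needed and refer to [9] for details.

**Filter functions and diagrams.** The domain is the sphere $S^n$, $n\in\{2,3\}$, which one may view as an image with its frame coned off. A *filter function* is a piecewise linear (PL) function $f:S^n\to\mathbb R$. Its triangulation is not fixed, so all resolutions are treated together. Write $X_c(f)=\{f\le c\}$. Homology and cohomology have coefficients in a fixed, arbitrary field.

The diagram $\mathrm{Dgm}_p(f)$ consists of the finite bars $[b,d)$ of degree $p$. We ignore the two essential classes. Births and deaths of finite bars are called *endpoints*. A birth in degree $p$ has *index* $p$, and a death in degree $p$ has index $p+1$.

**Stability and symmetry.** The bottleneck distance between $\mathrm{Dgm}_p(f)$ and $\mathrm{Dgm}_p(f')$ is at most $\|f-f'\|_\infty$ [5]. By Alexander duality, the bars $[b,d)$ of $f$ in degree $p$ correspond to the bars $[1-d,1-b)$ of $1-f$ in degree $n-1-p$ (see [6]). We call this *symmetry*.

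**From filtrations to functions.** The set $X_c(f)$ deformation retracts onto the subcomplex spanned by the vertices of value at most $c$. Conversely, take compact polyhedra $K_1\subset\dots\subset K_N=S^n$ and levels $c_1<\dots<c_N$. Triangulate so that each $K_i$ is a full subcomplex, and give the vertices of $K_i\setminus K_{i-1}$ the value $c_i$. The resulting $f$ *realizes* the filtration: for $c_i<c<c_{i+1}$, the inclusions $K_i\subset X_c(f)$ and $\{f\ge c\}\subset S^n\setminus K_i$ are homotopy equivalences.

## 3 Main Result: The Landscape of Regularized Topology-Aware Losses

We use the target suggested in [15] for prior knowledge of Betti numbers. It has $B_p$ copies of the point $(0,1)$ in degree $p$, for $0\le p<n$. This is also the diagram of a binary mask with reduced Betti numbers $B_p$.

**Definition 1** (the loss of [15]). Fix $k>1$ and positive weights, and put $\lambda=\lambda_{reg}/\lambda_{topo}$. The loss is $G=L_{supv}+\lambda_{topo}L$, where
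$$L(f)=\min_\gamma\sum_{(b,d)\in\operatorname{im}\gamma}\big[b^2+(1-d)^2\big]+\lambda\sum_p\sum_{[b,d)\in\mathrm{Dgm}_p(f)}(d-b)^k .$$
Here $\gamma$ sends each target point to a bar of the same degree or to the diagonal, and uses each bar at most once. A target point sent to the diagonal costs $1/2$.

A filter function is a *local minimum* if no filter function in some $\|\cdot\|_\infty$-ball around it has smaller $L$. It is *spurious* if it is not a global minimum and takes the value $1/2$. The last condition discards blank predictions, such as a constant far from the threshold.

Put
$$\psi(b,d)=b^2+(1-d)^2+\lambda(d-b)_+^k,\qquad u(x)=\tfrac{k\lambda}{2}\,x_+^{k-1}.$$
A matched bar contributes $\psi(b,d)$ to $L$, and
$$\nabla\psi(b,d)=2\big(b-u(d-b),\ d-1+u(d-b)\big).\tag{1}$$
The strictly convex function $\psi$ is minimized at $(a,1-a)$, where $a\in(0,\frac12)$ solves $a=u(1-2a)$. Hence the minimum of $L$ is
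$$L^*=\psi(a,1-a)\sum\nolimits_pB_p .$$
It is attained by letting a polyhedron with the right Betti numbers appear at level $a$ and filling in $S^n$ at level $1-a$.

### 3.1 The obstruction and its rationale

Take a hollow torus with a solid ring floating inside it. It has two components, one void and three loops. Suppose the target asks for two components, one void and one loop.

The regularizer can delay the births of the two extra loops or advance their deaths. But the cup product of the two loop classes of the torus detects its void, so these loops must be present whenever the void is. The gap between the ring and the torus is itself a thickened torus. The same argument in the complement therefore keeps the extra loops alive for as long as the two components are separate. Both ends of each extra bar are thus tied to bars that the matching term holds in place.

**Theorem 1** (Main Theorem, informal). *The loss $L$ has a spurious local minimum exactly when $n=3$ and $B_0,B_1,B_2$ are all positive. In that case there are starting points from which no descent method with small steps reaches the prescribed topology, at any resolution.*

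## 4 The Main Theorem in Full

The first half of the theorem is the construction.

**Theorem 2** (Traps). *Let $n=3$, and let $g,m$ be integers with $1\le g\le B_1$ and $1\le m\le\min(B_0,B_2)$. There are constants $\ell,\rho,\Delta>0$ depending only on $k,\lambda,g$, a set $\mathcal T$ of filter functions, and $f_0\in\mathcal T$, such that:*

1. *Every $f\in\mathcal T$ satisfies $L(f)\ge L(f_0)\ge L^*+2gm\lambda\ell^k$.*
2. *Every $f\in\mathcal T$ has $B_1+2gm$ bars of degree one that contain $[\frac12-\frac\ell4,\frac12+\frac\ell4]$.*
3. *If $f\in\mathcal T$ and $L(f)<L(f_0)+\Delta$, then every filter function $f'$ with $\|f'-f\|_\infty\le\rho$ lies in $\mathcal T$.*

*In particular, $f_0$ is a spurious local minimum.*

The second half says that the hypotheses cannot be weakened.

**Theorem 3** (Sharpness). *If $n=2$, or if $n=3$ and $B_0B_1B_2=0$, then $L$ has no spurious local minimum.*

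Pointwise supervision does not remove the traps. Let $y:S^3\to\{0,1\}$ be any measurable ground truth, and let $L_{supv}(f)=\int e(f(x),y(x))\,dx$. Assume that $e\ge0$ is continuous and $e(0,0)=e(1,1)=0$, as for the squared error.

**Corollary 4.** *In the setting of Theorem 2, for every $\varepsilon>0$ there is $f_1\in\mathcal T$ that equals $y$ outside a set of volume $\varepsilon$ and has the following property. Every sequence of filter functions $f_1,f_2,\dots$ with*
$$\|f_{i+1}-f_i\|_\infty\le\rho,\qquad G(f_i)\le G(f_1)+\lambda_{topo}\Delta/2$$
*stays in $\mathcal T$, and so keeps $2gm$ extra loops forever.*

The sequence may come from any model and any optimizer, and the grid may be refined along the way. In particular, the corollary covers the monotone, small-step descent that the analysis in [15] is designed to ensure.

### 4.1 Proof of Theorem 2

**The levels.** The function
$$(b,d,b',d')\mapsto\psi(b,d)+\psi(b',d')+2g\lambda(d-b')_+^k$$
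is strictly convex and coercive. It is invariant under $(b,d,b',d')\mapsto(1-d',1-b',1-d,1-b)$. Its minimizer therefore has the form $(r,1-s,s,1-r)$, and (1) gives
$$r=u(1-s-r),\qquad s=r+2g\,u(1-2s).\tag{2}$$

We claim that $0<r<a<s<\frac12$. If $s\ge\frac12$, then (2) gives $s=r=0$, which is absurd. So $s<\frac12$, whence $r<s$ and $r>0$. If $s\le a$, then $r<a$, while $r=u(1-s-r)>u(1-2a)=a$. So $s>a$. Finally, $r\ge a$ would give $r=u(1-s-r)<a$.

Set
$$\ell=1-2s,\qquad\mu=2u(\ell),\qquad\delta=\tfrac1{10}\min\{s-a,\tfrac12-s\},\qquad c_0=\tfrac{a+s}2 .$$

**The function $f_0$.** Let $\Sigma$ be the closed orientable surface of genus $g$. Thicken the standard Heegaard splitting to write
$$S^3=U\cup(\Sigma\times[0,m])\cup U',$$
where the handlebodies $U$ and $U'$ are bounded by $\Sigma\times\{0\}$ and $\Sigma\times\{m\}$.

For $1\le j\le m$, choose a point $x_j$ on the *shell* $\Sigma_j=\Sigma\times\{j\}$ and a small open ball $O_j$ in the *gap* $\Sigma\times(j-1,j)$. Put $O=O_1\cup\dots\cup O_m$. Choose a closed ball $P\subset U$ and a small open ball $O_\infty$ in the interior of $U'$.

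A polyhedron $Z$ supplies the remaining targets. It is a wedge, based at $x_m$, of $B_1-g$ circles and $B_2-m$ two-spheres, together with $B_0-m$ isolated points. Place it in a closed ball of $U'$ away from $O_\infty$, with $Z\cap\Sigma_m=\{x_m\}$. Let $f_0$ realize the following filtration.

| Level $c$ | Polyhedron $K_c$ |
|---|---|
| $0$ | $P$ |
| $r$ | $P\cup\{x_1,\dots,x_m\}$ |
| $a$ | $U\cup\{x_1,\dots,x_m\}\cup Z$ |
| $s$ | $U\cup\Sigma_1\cup\dots\cup\Sigma_m\cup Z$ |
| $1-s$ | $(U\cup(\Sigma\times[0,m])\cup Z)\setminus O$ |
| $1-a$ | $S^3\setminus(O\cup O_\infty)$ |
| $1-r$ | $S^3\setminus O_\infty$ |
| $1$ | $S^3$ |

The components born at the $x_j$ merge with $U$ at level $1-s$. The map $H_1(K_a)\to H_1(K_{1-s})$ is an isomorphism, so the $2gm$ loops born at $s$ die at $1-s$. From that level on, $\Sigma_j$ is homologous to $\partial O_1+\dots+\partial O_j$, so the shells remain independent until $1-r$. The loops of $U$ and the classes of $Z$ die at $1-a$. The diagram $D_0$ of $f_0$ is therefore:

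| Degree | Matched bars | Extra bars |
|---|---|---|
| 0 | $m\times[r,1-s)$ and $(B_0-m)\times[a,1-a)$ | none |
| 1 | $B_1\times[a,1-a)$ | $2gm\times[s,1-s)$ |
| 2 | $m\times[s,1-r)$ and $(B_2-m)\times[a,1-a)$ | none |

In particular, $L(f_0)\ge L^*+2gm\lambda\ell^k$.

**Nearby diagrams.** Let $\mathcal N$ be the set of filter functions whose diagram is at bottleneck distance less than $\delta$ from $D_0$ in each degree. Such a function has one *long* bar for each bar of $D_0$, and its other bars are *short*, of length below $2\delta$. Call a long bar *late* if it is born within $\delta$ of $s$. The other long bars are born before $a+\delta$.

Throughout $\mathcal N$, the optimal matching is the one in the table. Indeed, a long bar has matching cost below $2(s+\delta)^2$, while short bars and the diagonal cost at least $2(\frac12-\delta)^2$. In degree one, the intended bars cost less than $2(a+\delta)^2$ and the extra bars cost more than $2(s-\delta)^2$.

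**The invariant.** Write $H^+$ for cohomology in positive degrees. For spaces $Y\subset Y'\subset Y''$, let $R(Y,Y',Y'')$ be the image in $H^+(Y')$ of
$$\ker\big(H^+(Y'')\to H^+(Y)\big).$$
This is a graded algebra under the cup product. Put
$$R(f)=R\big(X_{c_0}(f),\,X_{1/2-2\delta}(f),\,X_{1/2+2\delta}(f)\big).$$
An interval decomposition of persistent cohomology gives $R(f)$ a basis indexed by the bars of positive degree that are born in $(c_0,\frac12-2\delta]$ and die after $\frac12+2\delta$. For $f\in\mathcal N$, these are exactly the late bars.

**Lemma 1** (Rigidity). *If $f,f'\in\mathcal N$ and $\|f-f'\|_\infty\le\delta$, then $R(f)\cong R(f')$ as graded algebras.*

*Proof.* Let $R'=R\big(X_{c_0+\delta}(f'),X_{1/2-3\delta}(f'),X_{1/2+3\delta}(f')\big)$. Its dimension is again the number of late bars. We have
$$X_{c_0}(f)\subset X_{c_0+\delta}(f')\subset X_{1/2-3\delta}(f')\subset X_{1/2-2\delta}(f)\subset X_{1/2+2\delta}(f)\subset X_{1/2+3\delta}(f').$$
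Restrict the kernel that defines $R'$ to $X_{1/2-2\delta}(f)$. The image is a subalgebra of $R(f)$, and further restriction maps it onto $R'$. Since $\dim R(f)=\dim R'$, we get $R(f)\cong R'$. The same argument with $f'$ in place of $f$ gives $R(f')\cong R'$. ∎

By symmetry, $f\mapsto1-f$ carries $\mathcal N$ to the corresponding set for the target $(B_2,B_1,B_0)$. So Lemma 1 also applies to $R(1-f)$. Define
$$R_0=\bigoplus_{j=1}^mH^+(\Sigma),\qquad\mathcal T=\{f\in\mathcal N:\ R(f)\cong R(1-f)\cong R_0\}.$$

We check that $f_0\in\mathcal T$. First, $R(f_0)$ is the kernel of $H^+(K_s)\to H^+(K_a)$. This is $R_0$, because $K_s$ arises from $K_a$ by attaching each shell at one point. Second, $R(1-f_0)$ is the kernel of $H^+(S^3\setminus K_s)\to H^+(S^3\setminus K_{1-s})$. The first complement is the disjoint union of the gaps and $\operatorname{int}U'\setminus Z$. The second replaces each gap by a ball. So this kernel is also $R_0$.

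For $f\in\mathcal T$, list the births of the late degree-two bars as $s_1\le\dots\le s_m$. List the deaths near $1-s$ of the long degree-zero bars as $t_1\ge\dots\ge t_m$. List the births of the extra bars as $b_1\le\dots\le b_{2gm}$ and, separately, their deaths as $d_1\ge\dots\ge d_{2gm}$. Put $j(i)=\lceil i/(2g)\rceil$.

**Lemma 2** (Both ends are tied). *For $f\in\mathcal T$ and all $i$, we have $b_i\le s_{j(i)}$ and $d_i\ge t_{j(i)}$.*

*Proof.* Fix $j$ and consider the restriction $R(f)\to H^+(X_{s_j}(f))$. Its rank in each degree is the number of late bars of that degree born by level $s_j$. Its kernel $I$ is a graded ideal.

Identify $R(f)$ with $R_0$, and let $\omega_\nu$ be the top class of the $\nu$-th summand. The rank in degree two is at least $j$, so $\omega_\nu\notin I$ for at least $j$ values of $\nu$.

Suppose a degree-one element $x\in I$ had a nonzero component in such a summand. By Poincaré duality on $\Sigma$, some $x'$ in that summand would satisfy $x\smile x'=\omega_\nu$. This would put $\omega_\nu$ in $I$. Hence the degree-one part of $I$ has codimension at least $2gj$, which means $b_{2gj}\le s_j$.

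Applying this to $1-f$ gives the statement about deaths. ∎

**Lemma 3** (Growth). *For $f\in\mathcal T$, let $q$ range over its matched bars, and let $q^0$ be the corresponding bar of $D_0$. Then*
$$L(f)-L(f_0)\ \ge\ \sum_q\|q-q^0\|_2^2+\mu\sum_i(s_{j(i)}-b_i)+\mu\sum_i(d_i-t_{j(i)})+\lambda\sum_{\text{short }[b,d)}(d-b)^k .$$

*Proof.* Since $\psi-\|\cdot\|_2^2$ is convex,
$$\psi(q)-\psi(q^0)\ge\nabla\psi(q^0)\cdot(q-q^0)+\|q-q^0\|_2^2 .$$
By (1) and (2),
$$\nabla\psi(a,1-a)=0,\qquad\nabla\psi(s,1-r)=(2g\mu,0),\qquad\nabla\psi(r,1-s)=(0,-2g\mu).$$
For an extra bar, convexity gives $\lambda(d-b)^k-\lambda\ell^k\ge\mu(d-b-\ell)$. Add these inequalities and the contributions of the short bars. Each $s_j$ and each $t_j$ occurs with weight $2g\mu$, and the constants cancel. ∎

We can now finish the proof of Theorem 2. By Lemma 2, every term on the right in Lemma 3 is nonnegative. This gives item 1. Item 2 holds throughout $\mathcal N$, since $\delta\le\ell/20$.

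For item 3, put
$$\rho=\delta/2,\qquad\Delta=\min\{\delta^2/16,\ \mu\delta/4,\ \lambda\delta^k\}.$$
Let $f\in\mathcal T$ satisfy $L(f)<L(f_0)+\Delta$. By Lemma 3, its matched bars are within $\delta/4$ of those of $D_0$. The endpoints of its extra bars are then within $\delta/2$ of $s$ and $1-s$, and its short bars have length below $\delta$. So its diagram is at distance less than $\delta/2$ from $D_0$. If $\|f'-f\|_\infty\le\rho$, stability gives $f'\in\mathcal N$, and Lemma 1 gives $f'\in\mathcal T$. ∎

*Proof of Corollary 4.* Realize $f_0$ on a fine triangulation, so that it equals $0$ on $P$ and equals $1$ on a ball $P'\subset O_\infty$. Approximate $\{y=0\}$ and $\{y=1\}$ in measure by two finite families of PL balls, all mutually disjoint. By the PL disc theorem [14], some PL homeomorphism $h$ of $S^3$ carries the first family into $P$ and the second into $P'$.

Both $\mathcal T$ and $L$ are invariant under PL homeomorphisms. So $f_1=f_0\circ h$ lies in $\mathcal T$, and $L(f_1)=L(f_0)$. The function $f_1$ takes values in $[0,1]$ and equals $y$ outside a set of arbitrarily small volume. We may therefore assume $L_{supv}(f_1)<\lambda_{topo}\Delta/2$. Then
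$$L(f_i)\le G(f_i)/\lambda_{topo}<L(f_0)+\Delta$$
for all $i$, and item 3 applies inductively. ∎

### 4.2 Proof of Theorem 3

Fix a local minimum $f$ and an optimal matching. The *slope* $\varphi(e)$ of an endpoint $e$ is the derivative of the loss with respect to $e$, with the matching held fixed. For matched bars it is given by (1). An unmatched bar has negative slope at its birth and positive slope at its death. By symmetry, $1-f$ is a local minimum for the reversed target, so every statement below has a mirror image.

Given a level $c$, take $\varepsilon>0$ so small that $[c-\varepsilon,c+\varepsilon]$ contains no vertex value other than possibly $c$, and $f$ minimizes $L$ within distance $2\varepsilon$. Put
$$A=X_{c-\varepsilon}(f),\qquad A^+=X_{c+\varepsilon}(f).$$
As in [1], we describe perturbations by polyhedra lying between two sublevel sets. The next two lemmas are proved in the Appendix.

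**Lemma 4** (Insertion). *Let $C$ be a compact polyhedron with $A\subset C\subset A^+$. For $0<h<\varepsilon$, there is a filter function $f_h$ within $2\varepsilon$ of $f$ whose persistence module is that of $f$ with $H_*(C)$ inserted on $[c-h,c)$.*

*Its diagram arises by moving a set $E(C)$ of endpoints from $c$ to $c-h$ and adding copies of $[c-h,c)$. The set $E(C)$ contains:*

- *exactly $\dim\ker(H_pA\to H_pC)$ deaths of degree $p$;*
- *all births of degree $p$ at $c$, if $H_pC\to H_pA^+$ is onto;*
- *at most $\dim H_q(C,A)$ endpoints of index $q$.*

*Moreover, $\sum_{e\in E(C)}\varphi(e)\le0$.*

**Lemma 5** (First-order conditions). *At every level $c$:*

- *(a) The slopes of all endpoints sum to $0$.*
- *(b) The slopes of the births sum to at most $0$.*
- *(c) The slopes of the degree-zero births sum to at most $0$, and so do those of the degree-zero deaths.*
- *(d) If an unmatched bar of degree $p$ dies at $c$, then $p\ge1$ and $c$ carries an endpoint of index between $1$ and $p$.*

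**Lemma 6** (Comparison). *Let $\mathcal B$ be a nonempty family of matched bars, with latest birth $\bar b$ and latest death $\bar d$. Suppose that the slopes of its births at $\bar b$ have nonpositive sum, and likewise for its deaths at $\bar d$. Then $\bar b\le a$ and $\bar d\le1-a$.*

*Proof.* Put $x=\bar d-\bar b$. Bars of $\mathcal B$ born at $\bar b$ have length at most $x$, and those dying at $\bar d$ have length at least $x$. So (1) gives $\bar b\le u(x)\le1-\bar d$.

If $x\le1-2a$, then $\bar b\le u(1-2a)=a$ and $\bar d=\bar b+x\le1-a$. Otherwise $\bar d\le1-u(x)\le1-a$ and $\bar b=\bar d-x\le a$. ∎

**Lemma 7** (Noise needs all three kinds of target). *If $f$ has an unmatched bar, then $n=3$ and $B_0,B_1,B_2\ge1$.*

*Proof.* By (d) and symmetry, there are no unmatched bars in degrees $0$ and $n-1$. So $n=3$, and all unmatched bars have degree one. Let $\sigma$ be their earliest birth and $\tau>\sigma$ their latest death.

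*Components and voids.* We make two observations.

First, if any bar is born at $\tau$, then $\tau\le a$. Indeed, the latest birth of the whole diagram is then at least $\tau$, and the latest death exceeds $\tau$. All bars with that birth or that death are matched, and no bar is born at the latest death. By (b) and (a), Lemma 6 applies to the family of all matched bars.

Second, every degree-zero death is at most $1-a$. This follows from (c) and Lemma 6, applied to the degree-zero bars.

By (d), level $\tau$ carries a degree-one birth or a degree-zero death. In either case $\tau\le1-a$. By symmetry $\sigma\ge a$, so $\tau>a$. The first observation now excludes a birth at $\tau$. Hence a degree-zero bar dies at $\tau$. It is matched, so $B_0\ge1$. By symmetry, $B_2\ge1$.

*Loops.* Suppose $B_1=0$, so that every degree-one death has positive slope. Choose one $\varepsilon$ that works for all vertex values $c$ and is less than half the distance between any two of them. The components of the level sets $f^{-1}(c\pm\varepsilon)$ are closed surfaces, and they cut $S^3$ into finitely many pieces. Some of these surfaces have positive genus. Otherwise Mayer–Vietoris would give $H_1(X_{c+\varepsilon}(f))=0$ for every $c$.

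Among the surfaces of positive genus and the two closed regions that each bounds, choose a surface $S$ and a region $V$ with $V$ minimal under inclusion. Let $\kappa\ge1$ be the genus of $S$, and let $Q\subset V$ be the piece adjacent to $S$.

By minimality, all other boundary components of $Q$ are spheres. Thus $Q$ is not one of the product pieces between consecutive vertex values. It is a component of some $f^{-1}[c-\varepsilon,c+\varepsilon]$. By symmetry, we may assume $f=c-\varepsilon$ on $S$.

By Alexander's PL Schoenflies theorem, the spherical boundary components of $Q$ bound balls in $V$. Join these balls by arcs in a tree pattern and thicken. This gives one ball $D\subset\operatorname{int}V$ containing them in its interior. If there are no such components, take any ball in $\operatorname{int}V$.

Then $V_0=V\setminus\operatorname{int}D$ lies in $Q$ and meets $A$ exactly in $S$. Put $C=A\cup V_0$. Excision and Lefschetz duality give
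$$H_q(C,A)\cong H_q(V_0,S)\cong H^{3-q}(V_0,\partial D)\cong\widetilde H^{3-q}(V).$$
This has dimension $\kappa$ for $q=2$ and vanishes otherwise. So $E(C)$ has at most $\kappa$ elements.

Let $V'$ be the other region bounded by $S$. By Mayer–Vietoris, $H_1(S)\cong H_1(V)\oplus H_1(V')$. Hence the kernel of $H_1(S)\to H_1(V_0)\cong H_1(V)$ has dimension $\kappa$ and injects into $H_1(V')$. The component of $A$ containing $S$ lies in $V'$. So this kernel also injects into $H_1(A)$, and it dies in $C$.

Thus $E(C)$ consists of exactly $\kappa$ degree-one deaths. Their slopes are positive, contradicting Lemma 4. ∎

We can now finish the proof of Theorem 3. Let $f$ be a local minimum that takes the value $1/2$. By Lemma 7, all its bars are matched. By (a), (b) and Lemma 6, all births are at most $a$ and all deaths are at most $1-a$. Symmetry gives the reverse inequalities. So every bar equals $[a,1-a)$.

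Suppose a target point of degree $p$ is matched to the diagonal. Take $c=1/2$, and let $C$ be the union of $A$ and a $p$-sphere inside a small ball in $\{|f-\frac12|<\varepsilon\}$. The function $f_h$ of Lemma 4 keeps all bars of $f$ and gains a degree-$p$ bar $[\frac12-h,\frac12)$. Matching the target point to this bar saves $h-h^2$, while the regularizer grows by $O(h^k)=o(h)$. This contradicts local minimality. Hence $L(f)=L^*$. ∎

**Remark 1** (Cubes). Theorem 2 also holds on a cube with no boundary condition. Extend a function on the cube to $S^3$ by coning off the boundary, with value $1+\max f$ at the apex. This preserves finite bars and does not increase distances. For $f_0$, identify the cube with $S^3\setminus\operatorname{int}P'$. Extending the restriction of $f_0$ leaves its sublevel sets below level $1$ unchanged.

**Remark 2** (The classical loss). The squared Wasserstein loss, which [15] modifies, has the same traps. There a matched bar costs $\psi(b,d)=b^2+(1-d)^2$ and an unmatched bar costs $(d-b)^2/2$. Take $r=a=0$, $s=g/(2g+1)$ and $\mu=1-2s$, merging the stages of the filtration that now share a level. Matching a bar saves $(d-b)-(b+d-1)^2/2$, so the tabulated matching is again optimal near $D_0$. The proof in Section 4.1 then applies with $\delta$ small enough.

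**Remark 3** (Scope). Theorem 3 concerns $L$ alone, and its improving perturbations may refine the triangulation. A fixed grid or a restricted model can have further local minima. Theorem 2 is an existence result: we do not estimate how often training enters $\mathcal T$, and we have not optimized $\Delta$.

## 5 A Worked Example

Take the torus and ring of Section 3.1, so that $B_0=B_1=B_2=g=m=1$. With $k=2$ and $\lambda=1/4$, we get $a=1/6$, $r=3/22$ and $s=7/22$.

| | Global minimum | Trap $f_0$ |
|---|---|---|
| Component | $[1/6,5/6)$ | $[3/22,15/22)$ |
| Loop | $[1/6,5/6)$ | $[1/6,5/6)$ |
| Void | $[1/6,5/6)$ | $[7/22,19/22)$ |
| Extra loops | none | $2\times[7/22,15/22)$ |
| $L$ | $33/66$ | $41/66$ |

**The equilibrium.** Each extra loop has slope $-2/11$ at its birth, and the void has slope $4/11$ at its birth. The loops cannot be born later than the void, and moving all three births together gains nothing to first order. The deaths balance in the same way.

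**The effect of the weights.** For $k=2$, equations (2) give
$$\ell=\frac1{1+2\lambda+4g\lambda(1+\lambda)} .$$
With a weak regularizer, the extra loops are almost as persistent as the true ones. A stronger regularizer shortens them, but they remain present at the threshold $1/2$ for every $\lambda$.

## 6 Conclusion

We classified the Betti number targets for which the regularized topology-aware loss has spurious local minima in dimensions two and three. They occur exactly when a three-dimensional target asks for several components, a loop and a void. For those targets, a convergence guarantee for small-step descent cannot be strengthened to a guarantee of correct topology from every start, whatever the weights or the resolution. The classification in higher dimensions remains open.

## Appendix

### A Proof of Lemma 4

Subdivide so that $A$, $C$ and $A^+$ are full subcomplexes. Give the vertices of $C\setminus A$ the value $c-h$ and the vertices of $A^+\setminus C$ the value $c$. Keep all other values. This defines $f_h$, and $\|f_h-f\|_\infty\le2\varepsilon$.

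At thresholds outside $(c-\varepsilon,c+\varepsilon)$, the vertex-spanned sublevel complexes of $f_h$ and $f$ agree. For $f_h$, they equal $A$ on $[c-\varepsilon,c-h)$, $C$ on $[c-h,c)$, and $A^+$ on $[c,c+\varepsilon]$. The module of $f$ is constant on $[c-\varepsilon,c)$ and on $[c,c+\varepsilon]$. So the module of $f_h$ is as claimed.

The two modules agree once the levels in $[c-h,c)$ are omitted. Uniqueness of interval decompositions gives the description of the diagram. The set $E(C)$ and the number of new bars do not depend on $h$. Among identical bars, we may choose which copies are regarded as moved.

Deaths at $c-h$ are counted by $\ker(H_pA\to H_pC)$. Births that stay at $c$ are counted by the cokernel of $H_pC\to H_pA^+$. This proves the first two items. The third follows from the exact sequence of the pair, which gives
$$\dim H_q(C,A)=\dim\operatorname{coker}(H_qA\to H_qC)+\dim\ker(H_{q-1}A\to H_{q-1}C).$$

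Finally, keep the matching of $f$ and leave the new bars unmatched. Each new bar costs $\lambda h^k=o(h)$, so
$$L(f)\le L(f_h)\le L(f)-h\sum_{e\in E(C)}\varphi(e)+o(h).$$
Letting $h\to0$ proves the last assertion. ∎

### B Proof of Lemma 5

**(a)** Compose $f$ with a PL homeomorphism of $\mathbb R$ that is supported in $[c-\varepsilon,c+\varepsilon]$ and sends $c$ to $c\pm h$. With the matching fixed, the loss changes by $\pm h\sum\varphi(e)+o(h)$, where the sum runs over the endpoints at $c$. So this sum vanishes.

**(b)** We may assume $\emptyset\ne A^+\ne S^n$, since otherwise no finite bar is born at $c$. Take $C=A\sqcup f^{-1}(c+\varepsilon)$. The map $H_*A\to H_*C$ is injective, so no death moves.

For $0<p<n$, Mayer–Vietoris in $S^n$ shows that $H_p(f^{-1}(c+\varepsilon))\to H_pA^+$ is onto. For $p=0$ it is onto because every component of $A^+$ has boundary. Hence $E(C)$ is exactly the set of births at $c$.

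**(c)** For births, add to $A$ one point in each component of $A^+$ that misses $A$. Then $H_*(C,A)$ is concentrated in degree zero, and $E(C)$ is the set of degree-zero births at $c$.

For deaths, triangulate $(A^+,A)$ and regard each component of $A$ as one node. In each component of $A^+$ that meets $A$, add a tree of edges joining these nodes. All degree-zero deaths at $c$ move. Their number is the total dimension of $H_*(C,A)$, so nothing else moves.

**(d)** We first note that all births are positive. The lowest endpoint level carries only births, so by (a) one of them has nonnegative slope. Its bar $[b,d)$ must be matched, and (1) gives $b\ge u(d-b)>0$.

Now let $b$ be the latest birth among the degree-$p$ bars that die at $c$. Some copy of $[b,c)$ is unmatched. Otherwise there would be a matched bar $[b,c)$ and an unmatched bar $[b',c)$ with $0<b'<b$. Exchanging them would improve the matching.

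Let $N=\ker(H_pA\to H_pA^+)$. Let $N'\subsetneq N$ consist of the classes that come from levels below $b$. Triangulate $(A^+,A)$. The relative simplicial $(p+1)$-cycles map onto $N$ under the boundary map. Like any subspace of a coordinate space, they are spanned by their nonzero elements of inclusion-minimal support. Choose such an element $z$ with $[\partial z]\notin N'$. Let $C$ be the union of $A$ and the closed simplices of $z$.

By minimality, $H_{p+1}(C,A)$ is spanned by $z$, and the higher relative groups vanish. Also $H_0(C,A)=0$. Indeed, a component of $C$ that missed $A$ would carry a cycle. By minimality this cycle would be all of $z$, forcing $\partial z=0$.

The kernel of $H_pA\to H_pC$ is spanned by $[\partial z]$, which does not come from any level below $b$. So the one death of degree $p$ that moves belongs to a bar $[b,c)$, and we take this to be an unmatched copy. Its slope is positive. All other endpoints of $E(C)$ have index between $1$ and $p$, and by Lemma 4 there must be at least one of them. ∎
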